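# Nearly optimal algorithms for quasilinear split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem $x\in C$, $F(x)\in Q$. Here $Q\subset\mathbb R^m$ is a box, and $C$ is a closed convex subset of a compact convex set $K\subset\mathbb R^n$ of diameter at most $R$. The components of $F$ are quasilinear, with nonzero gradients of norm at most $L$, on the $\rho$-neighbourhood of $K$. The cost of an algorithm is the number of evaluations of $F$ and its Jacobian in this neighbourhood. We solve a consistent problem to accuracy $\epsilon$ at cost $(LR/\epsilon+R/\rho)^{2/3}$, up to logarithmic factors. Subgradient methods have exponent $2$, and we prove that $2/3$ is optimal for large $n$ and $m$. For fixed $R/\rho$ we determine the complexity for all $n$ and $m$: up to logarithmic factors it is
$$\min\{(LR/\epsilon)^{2/3},\ n^{1/3},\ m^{1/4}\}.$$
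The algorithms are deterministic, and the lower bounds hold for randomized algorithms. The upper bounds apply to jointly constrained pseudomonotone equilibrium problems without paramonotonicity.

**Keywords** Nonlinear split feasibility · Quasilinearity · Oracle complexity · Acceleration · Equilibria

## 1 Introduction

The split feasibility problem of Censor and Elfving [7] is
$$\text{Find } x\in C \text{ such that } F(x)\in Q, \tag{SFP}$$
where $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are closed convex sets. For linear $F$ it is a convex problem, which projection methods solve [4]. For nonlinear $F$, the methods of [14, 20] either assume that a residual function is convex or find stationary points.

Yen, Huyen and Muu [21] singled out the class in which $Q$ is a box and the components of $F$ are quasilinear. It includes ratios of affine functions and monotone transforms of linear measurements. They took for $C$ the solution set of a paramonotone equilibrium problem and extended the subgradient method of [19]. Their iterates converge to a solution, or to an equilibrium that is stationary for the residual. No rate was given.

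How many evaluations of $F$ does this class require? For an affine map, one evaluation with the Jacobian reveals the whole problem. For a single general convex constraint, the worst case requires $\Omega(\min\{n,\epsilon^{-2}\})$ evaluations [16]. To our knowledge, the best bounds available for quasilinear maps without an error bound are those for general quasiconvex constraints. They are $O(\epsilon^{-2})$ for subgradient methods (see [8, 10, 12]) and $O(n\ln(1/\epsilon))$ for cutting plane methods [16].

This paper answers the question when the gradients do not vanish. With the notation of the abstract, put
$$\chi=LR/\epsilon,\qquad \kappa=R/\rho,$$
and assume $\chi\ge16$ throughout. Let $T$ be the optimal worst-case number of evaluations, defined precisely in Sect. 3. We prove the following.

1. For all $n$ and $m$,
$$T=O\big((\chi+\kappa)^{2/3}\ln(\chi+\kappa)\ln 2m\big).$$
Conversely, $T+1=\Omega((\chi+\kappa)^{2/3})$ when $n$ is large enough and $m$ exceeds a fixed power of $\chi(1+1/\kappa)$.

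2. Uniformly for $\kappa\le1$, up to factors polynomial in $\ln(m\chi)$,
$$T+1\ \asymp\ 1+\min\{\chi^{2/3},\ (\kappa^2n)^{1/3},\ (\kappa^2m)^{1/4}\}. \tag{1}$$
The same holds for each $\kappa>1$, with constants depending on $\kappa$.

The upper bounds in terms of $n$ and $m$ depend only polylogarithmically on the accuracy. They need no Slater point, no error bound and no bound on second derivatives. We count only evaluations of $F$ with its full Jacobian. Auxiliary computations that do not involve $F$ are assumed exact and are not counted.

The closest work in technique is that of Carmon et al. [5, 6], who obtained the exponent $2/3$ for convex functions that can be minimized over small balls. Our residual is not convex, and its values do not tell us how far away a constraint is. Indeed, our algorithms use only signs of constraints and directions of gradients. We borrow the method of centres [11], the combination of averaging and projection in accelerated level methods [13], and the principle of iterative refinement (see [1]).

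The lower bounds combine the chain geometry of Nemirovski [15], where the exponent $1/3$ appears, with pointer chasing [17]. Bei, Chen and Zhang [3] studied linear programs with hidden constraints in a different model, in which a query reveals the index of one violated constraint.

Section 2 collects the tools. Section 3 gives the algorithms and their analysis, and Sect. 4 gives the lower bounds. Equilibrium models are treated in Sect. 5.

## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $K_r=K+r\mathbb B$. The projection $P_D$ onto a nonempty closed convex set $D$ satisfies
$$\|P_D(z)-x\|^2\le\|z-x\|^2-\|P_D(z)-z\|^2\qquad(x\in D). \tag{2}$$

**Definition 1** A function on a convex set is *quasilinear* if all its sublevel and superlevel sets are convex.

The first lemma is a known property of pseudolinear functions [9].

**Lemma 1** *Let $u$ be differentiable and quasilinear on an open convex set $U$, and let $\nabla u(x)\ne0$. For every $y\in U$, the numbers $u(y)-u(x)$ and $\langle\nabla u(x),y-x\rangle$ have the same sign.*

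*Proof* The function $u$ is monotone on every segment. This proves the claim when the inner product is nonzero. When it is zero, $y$ is a limit of points with positive inner product and also of points with negative inner product. Hence $u(y)=u(x)$. □

**Lemma 2** (a case of [18, Theorem 21.1]) *Let $S$ be convex and let $d,e$ be affine. If $e$ is positive somewhere on $S$ and $d\ge0$ on $S\cap\{e\ge0\}$, then $d\ge\mu e$ on $S$ for some $\mu\ge0$.*

**Lemma 3** *Given $M$ unit vectors in $\mathbb R^n$ and an integer $k\ge1$, there is a set $W$ of unit vectors such that each given vector $a$ satisfies $\langle a,v\rangle\ge1/(8\sqrt k)$ for some $v\in W$, and*
$$|W|\le 4M/k+2\log_2(2M).$$
*The term $4M/k$ can be omitted if $k\ge n$.*

*Proof* Consider a group of the given vectors whose span has dimension at most $k$. Let $g$ be a standard Gaussian vector in this span. For each $a$ in the group, the events $|\langle a,g\rangle|<1/4$ and $\|g\|>2\sqrt k$ each have probability at most $1/4$. Therefore some pair $\pm g/\|g\|$ serves at least half of the group.

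Divide the vectors into as few groups of size at most $k$ as possible, or use one group if $k\ge n$. Choose a pair for each group, discard the vectors served, and repeat. The number of remaining vectors is at least halved in each round, which gives the bound. □

## 3 Algorithms and their convergence analysis

We make the following assumptions.

**(A1)** $K\subset\mathbb R^n$ is compact and convex, with diameter at most $R$, and $C\subset K$ is nonempty, closed and convex. The set $Q=Q_1\times\dots\times Q_m$ is a product of nonempty closed intervals.

**(A2)** Each $F_l$ is continuously differentiable and quasilinear on an open convex set containing $K_\rho$, where $\rho>0$. Moreover, $0<\|\nabla F_l\|\le L$ on $K_\rho$.

**(A3)** Problem (SFP) has a solution $x^*$.

A point $x\in C$ is an *$\epsilon$-solution* if
$$\operatorname{res}(x):=\max_l\operatorname{dist}(F_l(x),Q_l)\le\epsilon .$$
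An algorithm knows $K,C,Q,L,R,\rho,\epsilon$. An *evaluation* at a point of $K_\rho$ returns $F$ and its Jacobian there.

Let $T=T(n,m,\chi,\kappa)$ be the least number of evaluations with which a possibly randomized algorithm finds an $\epsilon$-solution of every such problem with probability at least $2/3$. By scaling, it depends only on the four indicated parameters.

**Remark 1** The condition $\nabla F_l\ne0$ cannot simply be dropped. Let $K=C=\mathbb B$, $\rho=2$ and $F(x)=\phi(\langle v,x\rangle)$, where $v$ is a random unit vector and $\phi$ is constant on $(-\infty,1/2]$. A given point of $K_\rho$ lies outside the plateau with probability at most $e^{-n/72}$. Leaving the plateau therefore takes exponentially many evaluations.

Put $\sigma=\min\{\epsilon/(3L),\rho/2\}$, so that $R/\sigma\le3\chi+2\kappa$. For each finite right endpoint $\beta$ of an interval $Q_l$, form the function $F_l-\beta-L\sigma$. For each finite left endpoint $\alpha$, form $\alpha-F_l-L\sigma$. Denote these functions by $u_1,\dots,u_M$, where we may assume $1\le M\le2m$. They satisfy (A2), and
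$$u_i\le0\ \text{ on } x^*+\sigma\mathbb B,\qquad\quad \max_iu_i(x)\le2L\sigma\ \Longrightarrow\ \operatorname{res}(x)\le\epsilon. \tag{3}$$

We say that $p$ *violates* $i$ if $u_i(p)>0$, and *satisfies* $i$ otherwise. Set
$$a_i(p)=\frac{\nabla u_i(p)}{\|\nabla u_i(p)\|},\qquad H_i(p)=\{x:\langle a_i(p),x-p\rangle\le0\}.$$
By Lemma 1,
$$H_i(p)\cap K_\rho=\{x\in K_\rho:u_i(x)\le u_i(p)\}. \tag{4}$$
In particular, $x^*\in H_i(p)$ whenever $p$ violates $i$.

### 3.1 A dimension-free algorithm

The first procedure finds a few points such that every inequality is satisfied at one of them. The second pulls these points together, while each point nearly keeps the inequalities that it satisfied.

**Procedure A.** Take $x_0\in K$, evaluate there, and put $Y=\{x_0\}$. Let $V$ be the set of indices violated by every point of $Y$. If $V=\emptyset$, return $Y$. Otherwise initialize the affine functions
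$$d_i(x)=\langle a_i(x_0),x_0-x\rangle\qquad(i\in V).$$
Throughout, let $G(x)=\prod_{i\in V}\max\{d_i(x),0\}^{1/|V|}$ for the current functions $d_i$. Run the following phases until a point is added to $Y$. Then recompute $V$ and start again with freshly initialized $d_i$.

*Phase.* Let $y$ maximize $G$ over $K$. Fix $\gamma=G(y)$ and $\omega_i=1/(|V|d_i(y))$ for the duration of the phase, and repeat:

1. Evaluate at $y$. If $y$ satisfies at least half of $V$, add $y$ to $Y$ and leave the phase.
2. For each $i\in V$ violated by $y$, choose $\mu_i>0$ such that
$$d_i^+:=\mu_i\langle a_i(y),y-\cdot\,\rangle\le d_i\quad\text{on }K_\rho .$$
For the other $i\in V$ put $d_i^+=d_i$. Set $g=\sum_{i\in V}\omega_i(d_i-d_i^+)$ and replace each $d_i$ by $d_i^+$.
3. Let $E=\{x\in K:G(x)\ge\gamma/2\}$. If $E=\emptyset$, begin a new phase. Otherwise replace $y$ by its projection onto $E\cap\{g\le1/32\}$, or by any point of $E$ if that intersection is empty.

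**Procedure B.** The input consists of a finite set $Y\subset K$ of evaluated points, a closed convex set $D\subset K$ containing $x^*$, a number $r\in(0,\rho/2]$ and an integer $h\ge1$. Put $N=\lceil(R/r)^{2/3}\rceil$ and take $z\in D$. For $y\in Y$ put $w_y=y$ and $J_y=\{i:u_i(y)\le0\}$.

*Iteration.*

1. For each $y\in Y$, evaluate at $w_y'=(Nw_y+z)/(N+1)$. Let $I_y$ be the set of indices in $J_y$ violated by $w_y'$.
2. Call the iteration *serious* if
$$\langle a_i(w'_y),w'_y-w_y\rangle\le r\qquad\text{for all }y\in Y,\ i\in I_y.$$
In that case replace every $w_y$ by $w'_y$ and every $J_y$ by $J_y\setminus I_y$.
3. Whether or not the iteration is serious, intersect $D$ with all $H_i(w'_y)$, $y\in Y$, $i\in I_y$. Replace $z$ by $P_D(z)$.

Stop after $hN$ serious iterations. At that time
$$w_y=\theta y+(1-\theta)\bar z,\qquad\theta=(1+1/N)^{-hN}\le2^{-h}. \tag{5}$$
Here $\bar z$ is a convex combination of the points $z$ and does not depend on $y$. It lies in the input set $D$.

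**Algorithm 1.** Compute $Y$ by Procedure A. Run Procedure B with $Y$, $D=C$, $r=\sigma$ and $h=\lceil\log_2(R/\sigma)\rceil$. Return $\bar z$.

**Lemma 4** *Procedure A is well defined. It returns at most $2+\log_2M$ points, and every index is satisfied by one of them. It uses*
$$O\big((1+\kappa^{2/3})\ln(\chi+\kappa)\ln2m\big)$$
*evaluations.*

*Proof* Each added point at least halves $|V|$. It therefore suffices to bound the work for a fixed $V$.

*Step 1: The updates exist, and there are few phases.* Inductively, $d_i$ is a positive multiple of $\langle a_i(p),p-\cdot\,\rangle$ for some $p\in K$ that violates $i$. Also, $d_i$ never increases on $K_\rho$. Hence
$$d_i\ge0\ \text{ on }x^*+\sigma\mathbb B,\qquad d_i(x_0+\rho a_i(x_0))\le-\rho.$$
It follows that $\|\nabla d_i\|\ge\rho/(R+\rho)$, and so
$$G(x^*)\ge\sigma/(1+\kappa). \tag{6}$$

In particular $\gamma>0$, and $d_i(y)>0$ whenever a phase evaluates at $y$. Suppose $y$ violates $i$, and put $e=\langle a_i(y),y-\cdot\,\rangle$. By Lemma 1, $u_i(y)<u_i(p)$. Thus $e\ge0$ implies $d_i\ge0$ on $K_\rho$. Also $e(x^*)>0$. Lemma 2 supplies $\mu_i$, which is positive because $d_i$ takes a negative value on $K_\rho$.

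Initially $G\le R$ on $K$, and $\gamma$ is at least halved from one phase to the next. By (6) there are at most $1+\log_2((1+\kappa)R/\sigma)$ phases.

*Step 2: Every update has $g(y)\ge1/16$.* The optimality condition for the maximizer of $\sum_i\ln d_i$ gives
$$\sum_{i\in V}\omega_id_i(x)\le1\qquad(x\in K) \tag{7}$$
at the start of a phase, and hence throughout it. The positive numbers $|V|\omega_id_i(y)$ therefore have arithmetic mean at most $1$. Their geometric mean is $G(y)/\gamma\ge1/2$.

Let $\pi>1/2$ be the fraction of $V$ violated by $y$. Then $g(y)$ is the sum of $\omega_id_i(y)$ over the violated indices, so $g(y)\le1$. Apply the arithmetic–geometric mean inequality separately to the violated and the satisfied indices:
$$\frac12\le\Big(\frac{g(y)}{\pi}\Big)^{\pi}\Big(\frac1{1-\pi}\Big)^{1-\pi}\le2g(y)^\pi\le2\sqrt{g(y)} .$$
The second factor is read as $1$ if $\pi=1$. This proves the claim.

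*Step 3: A phase uses at most $32(1+\kappa^{2/3})$ evaluations.* Let $y_1,\dots,y_{t+1}$ be the first $t+1$ points evaluated in a phase. Let $g_1,\dots,g_t$ be the corresponding affine functions, and put $\bar y=y_{t+1}$.

The sets $E$ are closed and convex, since the geometric mean is concave on the positive orthant. They decrease, so the first $t$ of them contain $\bar y$. Telescoping and (7) give $\sum_jg_j(\bar y)\le1$. Since $g_j\ge0$ on $\bar y+\rho\mathbb B$, we also have
$$\sum_j\|\nabla g_j\|\le1/\rho .$$

Call $j$ *good* if $g_j(\bar y)\le1/32$. At most $31$ indices are not good, and each of them increases $\|y_j-\bar y\|^2$ by at most $R^2$. For good $j$, the point $y_{j+1}$ is the projection of $y_j$ onto a set containing $\bar y$. Thus (2) gives
$$\sum_{j\text{ good}}\|y_{j+1}-y_j\|^2\le32R^2 .$$
By Step 2, each good $j$ has $\|\nabla g_j\|\,\|y_{j+1}-y_j\|\ge1/32$. If $t'$ indices are good, Hölder's inequality yields
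$$32^{-2/3}t'\le\sum_{j\text{ good}}\big(\|\nabla g_j\|\,\|y_{j+1}-y_j\|\big)^{2/3}\le\rho^{-2/3}(32R^2)^{1/3}.$$
So $t'\le32\kappa^{2/3}$ and $t+1\le32(1+\kappa^{2/3})$. □

**Lemma 5** *Procedure B stops after at most $(h+1)N$ iterations. If $y\in Y$ satisfies $i$, then there are points $p\in K$ and $p'\in p+r\mathbb B$ such that the final $w_y$ obeys*
$$u_i(p)\le0,\qquad u_i(w_y)\le u_i(p').$$
*In particular, $u_i(w_y)\le Lr$.*

*Proof* By (4), $D$ always contains $x^*$. Since $z-w'_y=N(w'_y-w_y)$, an iteration that is not serious adds a halfspace at distance greater than $Nr$ from $z$. By (2), it reduces $\|z-x^*\|^2$ by more than $N^2r^2\ge R^2/N$. This quantity never increases, so there are at most $N$ such iterations.

As long as $i\in J_y$, the point $w_y$ satisfies $i$. If $i$ is never removed from $J_y$, take $p=p'=w_y$ at the end.

Otherwise $i$ is removed in a serious iteration that moves $w_y$ from a point $p$ to a point $q$. Put
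$$p'=p+\langle a_i(q),q-p\rangle a_i(q).$$
The inner product is positive by Lemma 1 and is at most $r$. Lemma 1 also gives $u_i(p')=u_i(q)$. The halfspace $H_i(q)$ contains $q$ and all later points $z$, so it contains all later points $w_y$. Now apply (4). □

**Theorem 1** *Under (A1)–(A3), Algorithm 1 returns an $\epsilon$-solution after*
$$O\big((\chi+\kappa)^{2/3}\ln(\chi+\kappa)\ln2m\big)$$
*evaluations. The implied constant is absolute.*

*Proof* We have $\bar z\in C$. Given $i$, choose $y\in Y$ that satisfies it. By (5), $\|\bar z-w_y\|\le\theta R\le\sigma$. Lemma 5 then gives $u_i(\bar z)\le2L\sigma$, and (3) applies. Procedure B uses at most $(h+1)N|Y|$ evaluations. Together with Lemma 4 this gives the bound. □

### 3.2 An algorithm for high accuracy

Procedure B is cheap when $r$ is large. To use a large $r$, we first locate the constraints that are violated at the current point or pass close to it. The remaining constraints have enough slack to absorb the error of Procedure B.

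Put $\Lambda=2+2\kappa$ and $\eta=1/(2\Lambda)$. Define the grid
$$\mathcal G=\{0\}\cup\{(1+\eta)^{-l}:0\le l\le l_0\},$$
where $l_0$ is the least integer with $(1+\eta)^{-l_0}(R+\rho)\le\eta\sigma$.

**Algorithm 2.** Choose $k\in\{1,2,\dots\}\cup\{\infty\}$ and put $s=\rho/(32\sqrt k)$, with $s=0$ if $k=\infty$. Take $x_0\in C$ and compute $Y$ by Procedure A.

*Iteration $j=0,1,\dots$* Put $x=x_j$ and $\delta=(7/8)^jR$. If $\delta\le\sigma$, return $x$. Otherwise:

1. Evaluate at $x$. Choose $W$ by Lemma 3 for the vectors $a_i(x)$, or take $W=\emptyset$ if $k=\infty$. Put $Y_x=Y\cup(x+\frac\rho2W)$.
2. Evaluate at all points $p=x+t(y-x)$ with $y\in Y_x$ and $t\in\mathcal G$. Let $D$ be the intersection of $C$ with all $H_i(p)$ for which such a point $p$ violates $i$.
3. Run Procedure B with the set $\{x\}$, this $D$, $r=(s+\delta)/\Lambda$ and $h=1$. Put $x_{j+1}=(x+w_x)/2$.

The call to Procedure B is legitimate, because $x^*\in D$ and $r\le(\rho+R)/\Lambda=\rho/2$.

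In the analysis we may ignore indices with $u_i\le0$ throughout $K_\rho$. Every other $u_i$ has a zero in $K_\rho$. By Lemma 1, there is then an affine function $\ell_i$ with $\|\nabla\ell_i\|=1$ that has the same sign as $u_i$ on $K_\rho$. The algorithm does not know $\ell_i$.

**Lemma 6** *If $p\in K_{\rho/2}$ violates $i$, then $\ell_i\le\Lambda\ell_i(p)$ on $K\cap H_i(p)$.*

*Proof* Let $x\in K\cap H_i(p)$. Since $\|x-p\|\le(\Lambda-1)\rho/2$, the point $q=p-(x-p)/(\Lambda-1)$ lies in $K_\rho$. Lemma 1 gives $u_i(q)\ge u_i(p)>0$. Hence $0<(\Lambda-1)\ell_i(q)=\Lambda\ell_i(p)-\ell_i(x)$. □

**Lemma 7** *The iterates of Algorithm 2 lie in $C$ and satisfy $\ell_i(x_j)\le(7/8)^jR$ for every $i$.*

*Proof* The case $j=0$ follows from $\ell_i(x^*)\le0$. Suppose $\ell_i(x)\le\delta$ at the start of an iteration with $\delta>\sigma$. By (5),
$$x_{j+1}=(1-\mu)x+\mu\bar z,\qquad\tfrac14\le\mu\le\tfrac12,\qquad\bar z\in D.$$
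In particular $x_{j+1}\in C$. We distinguish two cases.

*Case 1: For some $y\in Y_x$, exactly one of $x,y$ violates $i$.* There are consecutive grid values $t<t'$ such that exactly one of the two corresponding points of $[x,y]$ violates $i$. Call that point $p$.

Write $\ell_i(x+\tau(y-x))=\ell_i(x)+c\tau$, where $|c|\le R+\rho$. This function vanishes somewhere in $[t,t']$. Therefore
$$\ell_i(p)\le(t'-t)|c|,\qquad t|c|\le|\ell_i(x)|.$$
If $t>0$, then $t'-t=\eta t$. If $t=0$, then $t'|c|\le\eta\sigma$. In both cases $\ell_i(p)\le\eta\max\{|\ell_i(x)|,\delta\}$.

Since $\bar z\in H_i(p)$, Lemma 6 gives $\ell_i(\bar z)\le\frac12\max\{|\ell_i(x)|,\delta\}$. If $|\ell_i(x)|\le\delta$, then
$$\ell_i(x_{j+1})\le(1-\mu/2)\delta\le7\delta/8.$$
If $\ell_i(x)<-\delta$, then $\ell_i(x_{j+1})\le(3\mu/2-1)|\ell_i(x)|<0$.

*Case 2: There is no such $y$.* Some point of $Y$ satisfies $i$, so $x$ and all points of $Y_x$ do. We claim that $\ell_i(x)\le-s$. This is clear if $k=\infty$.

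Otherwise take $v\in W$ with $\langle a_i(x),v\rangle\ge4s/\rho$, and put
$$q=x+2s\nabla\ell_i-\tfrac\rho2v\in K_\rho .$$
Then $q\in H_i(x)$, so $q$ satisfies $i$. Consequently
$$\ell_i(x)+s=\tfrac12\ell_i(q)+\tfrac12\ell_i\big(x+\tfrac\rho2v\big)\le0,$$
as claimed.

Let $p,p'$ be given by Lemma 5, so that $\ell_i(p')\le r$. If $p'$ satisfies $i$, then so does $w_x$. Otherwise Lemma 6 applies to $p'$. In both cases $\ell_i(w_x)\le\Lambda r=s+\delta$. Hence $\ell_i(x_{j+1})\le\delta/2$. □

**Theorem 2** *Assume (A1)–(A3) and put $\lambda=\ln(2m(\chi+\kappa))$. With a suitable $k$, and with $\rho$ reduced to $R\sqrt m$ if it is larger, Algorithm 2 returns an $\epsilon$-solution after*
$$O\Big((1+\kappa)^2\Big[\lambda^3+\min\big\{\chi^{2/3},\ \lambda(\kappa^2n)^{1/3},\ \lambda^2(\kappa^2m)^{1/4}\big\}\Big]\Big)$$
*evaluations. The implied constant is absolute.*

*Proof* By Lemma 7, the output satisfies $\ell_i(x)\le\sigma$. Hence $u_i(x-\sigma\nabla\ell_i)\le0$ and $u_i(x)\le L\sigma$. By (3), $x$ is an $\epsilon$-solution.

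For $\rho=R\sqrt m$ the asserted bound is $O(\lambda^3)$. We may therefore assume $\rho\le R\sqrt m$. Then $|\mathcal G|=O(\Lambda\lambda)$, $|Y|=O(\lambda)$, and there are $O(\lambda)$ iterations. By Lemmas 4 and 5, the number of evaluations is
$$O\Big(\Lambda\lambda^2\big(\lambda+\max|W|\big)+\sum_j\Big(\frac{\Lambda R}{s+(7/8)^jR}\Big)^{2/3}\Big).$$

For $k=\infty$ the sum is geometric, and is $O((\Lambda R/\sigma)^{2/3})=O(\Lambda^{4/3}\chi^{2/3})$. This gives the first bound in the minimum.

For finite $k$ the sum is $O(\lambda\Lambda^{2/3}(\kappa^2k)^{1/3})$. The choice $k=n$ has $|W|=O(\lambda)$ and gives the second bound. For $k=\lceil m^{3/4}\kappa^{-1/2}\rceil$ we have
$$|W|=O\big((\kappa^2m)^{1/4}+\lambda\big),\qquad(\kappa^2k)^{1/3}\le(\kappa^2m)^{1/4}+\kappa^{2/3},$$
which gives the third. □

**Corollary 1** *Assume only (A1) and (A2). Using $\lceil\log_2\chi\rceil$ runs of either algorithm and $O(\ln\chi)$ further evaluations, one can find $x\in C$ with $\operatorname{res}(x)\le\min_C\operatorname{res}+2\epsilon$.*

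*Proof* Take $x_0\in C$. The minimum lies between $\max\{0,\operatorname{res}(x_0)-LR\}$ and $\operatorname{res}(x_0)$. Bisect this interval. At a midpoint $t$, run the algorithm with each $Q_l$ enlarged by $t$ on both sides. Abort the run if a step cannot be performed or the evaluation bound is exceeded.

If the run gives a point of residual at most $t+\epsilon$, keep that point and make $t$ the upper end. Otherwise the enlarged problem is inconsistent, and we make $t$ the lower end. The final interval has length at most $\epsilon$, so the last point kept, or $x_0$ if there is none, has the required residual. □

## 4 Lower bounds

We now show that the exponents in Theorems 1 and 2 cannot be reduced. The main construction hides a path in a network, and encodes the path in constraints that each evaluation can test only in a few places.

### 4.1 A search game

Fix integers $d,b\ge2$ and $B\ge1$. The *nodes* are the pairs $(t,\xi)$ with $0\le t\le bB$ and $\xi\in\mathbb Z_d^b$. We call $t$ the *layer*. For $t<bB$, an *arc* joins $(t,\xi)$ to $(t+1,\xi')$ whenever $\xi$ and $\xi'$ agree outside coordinate $t\bmod b$. A *switch* is a class of $d$ nodes of layer $t<bB$ that agree outside that coordinate.

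Each switch has a hidden label, uniform in $\mathbb Z_d$, and the labels are independent. The *true arc* from a node adds the label of its switch to coordinate $t\bmod b$. The true arcs form a bijection between consecutive layers. Let $\Pi=(\pi_0,\dots,\pi_{bB})$ be the path of true arcs from $\pi_0=(0,0)$.

**Lemma 8** *In each of $T$ rounds, a deterministic player names at most $q\le d^{b-1}$ switches and is then told their labels. The probability that all switches on $\Pi$ get named is at most $7T/B$.*

*Proof* Put $w=d^b$. For $1\le j\le B$, *block* $j$ consists of the layers $(j-1)b,\dots,jb-1$. Its *entries* are the nodes of layer $(j-1)b$, and its *exits* are those of layer $jb$. Each entry is joined to each exit by exactly one route of arcs. Each switch of the block lies on $dw$ of these $w^2$ routes.

Let $S_r$ be the set of switches named in the first $r$ rounds. Call a node *marked at time $r$* if it belongs to a switch in $S_r$, or if it is an entry and more than half of its routes through its block meet $S_r$. Counting routes shows that there are at most $2d|S_r|$ nodes of the second kind. Hence at most $3dqT$ nodes are ever marked.

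Let $\tau_j$ be the first time at which a node of $\Pi$ in block $j$ is marked, with $\tau_j=\infty$ if there is none.

Fix $r$ and condition on all answers before round $r$. This determines the nodes marked at time $r$, while the labels outside $S_{r-1}$ remain independent and uniform. We claim that, under this conditioning, every node $\nu$ of block $j$ satisfies
$$\Pr\big(\nu\in\Pi\ \text{ and }\ \tau_l\ge r\text{ for some }l<j\big)\le2/w. \tag{8}$$

For $l<j$, let $A_l$ be the event that $\tau_1,\dots,\tau_{l-1}<r$ and that $\Pi$ enters block $l$ at a node unmarked at time $r-1$. It depends only on the labels of earlier blocks. Let $E_l\subset A_l$ be the event that, in addition, $\Pi$ avoids $S_{r-1}$ in block $l$. Thus $E_l$ says that $l$ is the first index with $\tau_l\ge r$.

Given the entry, each route from it that avoids $S_{r-1}$ is taken with probability $1/w$. Therefore $\Pr(E_l)\ge\Pr(A_l)/2$. Given the labels of all other blocks, exactly one exit of block $l$ leads to $\nu$ along true arcs. Therefore
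$$\Pr(E_l,\ \nu\in\Pi)\le\Pr(A_l)/w\le2\Pr(E_l)/w .$$
Summing over the disjoint events $E_l$ proves (8).

Now count the blocks with $\tau_j\le T$. At most $T$ of them satisfy $\tau_j>\tau_l$ for all $l<j$. Each of the others contains a node, first marked at time $r=\tau_j$, for which the event in (8) occurs. The expected count is thus at most
$$T+3dqT\cdot2/w\le7T.$$
If all switches on $\Pi$ are named, the count is $B$. Markov's inequality finishes the proof. □

### 4.2 Hard problems

**Lemma 9** *Let $\kappa\le1$, let $N\ge1$ be an integer and put $k=\lceil1521N^3/\kappa^2\rceil$. Let $d,b\ge2$ be integers with $d^{b-1}\ge2k$, and put $p=(N+1)d^b$. If*
$$\chi\ge26N^{3/2},\qquad m\ge pd,\qquad n\ge10k\ln(2p),$$
*then $T(n,m,\chi,\kappa)+1\ge\lfloor N/b\rfloor/14$.*

*Proof* We may assume $B:=\lfloor N/b\rfloor\ge1$. The network of Sect. 4.1 has at most $p$ nodes and fewer than $pd$ arcs.

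*Step 1: The random problem.* Put
$$K=C=\tfrac R2\mathbb B,\qquad\alpha=\frac R{13N^{3/2}},\qquad A=4N\alpha .$$
Then $\epsilon\le L\alpha/2$. Give the nodes independent uniform vectors $v_\nu\in\{\pm n^{-1/2}\}^n$, independent of the labels. Write $X_\nu(x)=\langle v_\nu,x\rangle$.

Choose a smooth function $\phi$ with $0<\phi'\le1$, with $\phi<3\alpha$, and with $\phi(t)=t$ for $t\le2\alpha$. For each arc $e=(\nu,\nu')$ define
$$F_e=\begin{cases}\frac L2(X_\nu-X_{\nu'})&\text{if $e$ is true},\\[2pt] \frac L2\,\phi(X_\nu-X_{\nu'})&\text{otherwise},\end{cases}\qquad Q_e=\big(-\infty,\tfrac32L\alpha\big].$$
Add the component $F_0=\frac L2X_{\pi_0}$ with $Q_0=[\frac L2(A-\alpha),\infty)$, and repeat it until there are $m$ components. Assumption (A2) holds whenever the vectors $v_\nu$ are distinct.

*Step 2: Three likely events.* Put $x^*=A\sum_{\nu\in\Pi}v_\nu$. With probability at least $5/6$, all of the following hold:

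(a) The vectors $v_\nu$ are distinct.

(b) Every signed sum of the vectors of $k$ distinct nodes has norm at most $2\sqrt k$.

(c) $|X_\nu(x^*)-A\mathbf 1_{\nu\in\Pi}|\le\alpha$ for every node $\nu$.

Indeed, (a) fails with probability at most $p^22^{-n}$.

Property (b) is a standard restricted isometry estimate (compare [2]). The squared norm of a fixed signed sum is $\frac kn\sum_{l=1}^n\zeta_l^2$, where the $\zeta_l$ are independent and $\mathbb Ee^{t\zeta_l}\le e^{t^2/2}$. Averaging over a centred Gaussian $t$ of variance $1/2$ gives $\mathbb Ee^{\zeta_l^2/4}\le\sqrt2$. Hence $\Pr(\sum_l\zeta_l^2>4n)\le e^{-n/2}$, and (b) fails with probability at most $(2p)^ke^{-n/2}$.

Given the labels, the difference in (c) is $A/n$ times a sum of at most $2nN$ independent signs. By Hoeffding's inequality, (c) fails with probability at most $2p\,e^{-n/(64N^3)}$. The assumption on $n$ makes the sum of the three failure probabilities less than $1/6$.

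*Step 3: Under (c), $x^*$ is a solution.* We have
$$\|x^*\|^2=A\sum_{\nu\in\Pi}X_\nu(x^*)\le A(N+1)(A+\alpha)\le40N^3\alpha^2<R^2/4 .$$
The ends of a true arc are both on $\Pi$ or both off it, so its constraint holds by (c). The constraint on $F_0$ also holds by (c). The other constraints hold everywhere.

*Step 4: An algorithm plays the game.* Call $\nu$ *heavy* at $x$ if $|X_\nu(x)|>\alpha$. Points of $K_\rho$ have norm at most $3\rho/2$. Under (b), $k$ heavy nodes would give $k\alpha<3\rho\sqrt k$, contrary to the choice of $k$. So fewer than $k$ nodes are heavy at any point of $K_\rho$.

If neither end of $e$ is heavy at $x$, then $F_e(x)$ and $\nabla F_e(x)$ do not depend on whether $e$ is true. The arcs at a given node are governed by at most two switches. Thus an evaluation can be answered from the vectors $v_\nu$ and the labels of at most $2k$ switches, selected using only $x$ and these vectors. We treat the output of the algorithm as one more evaluation.

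At an $\epsilon$-solution, $X_{\pi_0}\ge A-2\alpha$ and $X_{\pi_{t+1}}\ge X_{\pi_t}-4\alpha$. Hence $\pi_t$ is heavy for every $t<bB$, and the last round names all switches on $\Pi$.

Take an algorithm that uses at most $T$ evaluations and succeeds with probability at least $2/3$ on every admissible problem. On other inputs, stop it after $T$ evaluations. By Steps 2 and 3, the probability that (b) holds and the algorithm succeeds is at least $\frac56\cdot\frac23>\frac12$.

On the other hand, fix its random choices and any vectors satisfying (b). Lemma 8 with $q=2k$ bounds its probability of success by $7(T+1)/B$. Hence $T+1\ge B/14$. □

The next construction shows that the width of the neighbourhood matters even for one constraint and constant accuracy.

**Lemma 10** *Let $N\ge1$ be an integer, $\kappa\ge32N^{3/2}$ and $\chi\ge16$. Then $T(n,m,\chi,\kappa)\ge N$ for every $m\ge1$ and all $n$ large enough in terms of $N$.*

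*Proof* It suffices to take $m=1$, $R=4$ and $L=1$. Then $\rho\le1/(8N^{3/2})$ and $\epsilon\le1/4$.

*Step 1: The problem.* Take a rooted tree of depth $N$ in which each inner vertex has $108N^4$ children. Assign a coordinate $x_v$ to each vertex $v$. Put $\xi_v(x)=\sqrt N\,x_v$ for inner vertices and $\xi_v(x)=x_v$ for leaves. Write $v^-$ for the parent of $v$, and let
$$K=C=\{x:\|x\|\le2,\ \ \xi_v\le\xi_{v^-}\text{ for all non-root }v\}.$$
The open convex set $U$ on which all $\xi_v-\xi_{v^-}<1/(4N)$ contains $K_\rho$.

Let $v_0,\dots,v_N$ be a uniformly random path from the root to a leaf. Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\psi'\le2$. Define
$$Z(t,x)=\xi_{v_0}(x)+\sum_{j=1}^N\psi(t-j+1)\big(\xi_{v_j}(x)-\xi_{v_{j-1}}(x)\big).$$
For $x\in U$, this function is bounded in $t$ and $\partial_tZ<1/(2N)$. The equation $Z(t,x)=t/(2N)$ therefore defines a smooth function $t(x)$ on $U$.

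The inequality $t(x)\le s$ is equivalent to the linear inequality $Z(s,x)\le s/(2N)$, and likewise with $\ge$. So $t(\cdot)$ is quasilinear. Its gradient is a positive multiple of a convex combination of the vectors $\nabla\xi_{v_j}$, and is therefore nonzero. Where $t(x)\ge N$ we have $t(x)=2Nx_{v_N}$.

Put $F(x)=\phi(t(x)/(2N))$ and $Q=[\phi(1),\infty)$. Here $\phi$ is smooth, $0<\phi'\le1$ and $\phi(1)-\phi(1/2)>1/4$. By compactness, we can take $\phi'$ so small on $(-\infty,1/2]$ that $\|\nabla F\|\le1$ on $K_\rho$ for all the finitely many paths.

The point with $\xi_v=1$ on the path and all other coordinates zero has norm $\sqrt2$ and is a solution. Every $\epsilon$-solution has $t(x)>N$, and so $x_{v_N}>1/2$.

*Step 2: An evaluation rarely reveals more than one new vertex.* If $j\ge1$ and $\xi_{v_j}(x)<1/(2N)$, then $t(x)<j$. In that case $F$ is determined near $x$ by $v_0,\dots,v_j$. A point of $K_\rho$ has norm at most $3$, so it has $\xi_v\ge1/(2N)$ for at most $36N^3$ vertices.

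Fix the random choices of an algorithm that evaluates at $x^1,\dots,x^{N-1}$ and outputs $x^N$. Let $E_j$ be the event that $\xi_{v_l}(x^l)<1/(2N)$ for all $1\le l\le j$. By induction, $E_{j-1}$ is determined by $v_0,\dots,v_{j-1}$, and on this event so is $x^j$. Hence
$$\Pr(E_{j-1}\setminus E_j)\le\frac{36N^3}{108N^4}=\frac1{3N}.$$
Thus $\Pr(E_N)\ge2/3$, and the algorithm fails on $E_N$. □

**Theorem 3** *There are absolute constants $c,c'>0$ such that $T=T(n,m,\chi,\kappa)$ has the following properties. Put $\bar\kappa=\min\{\kappa,1\}$.*

(i) *For all $n$ and $m$,*
$$T+2\ge\frac{c}{(\ln2m)^{4/3}}\min\big\{\chi^{2/3},\ (\bar\kappa^2n)^{1/3},\ (\bar\kappa^2m)^{1/4}\big\}.$$

(ii) *If $m,n\ge c'(\chi/\bar\kappa)^7$, then $T+2\ge c\chi^{2/3}$.*

(iii) *If $m\ge c'(\chi/\bar\kappa)^7$ and $n$ is large enough in terms of $\chi$ and $\kappa$, then $T+2\ge c(\chi+\kappa)^{2/3}$.*

*Proof* Reducing $\rho$ enlarges the class of problems and restricts the evaluations. So $T$ is nondecreasing in $\kappa$, and in (i) and (ii) we may assume $\kappa\le1$. When an integer $N$ chosen below is zero, the corresponding bound is trivial for small $c$.

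(i) In Lemma 9 take $d=2$, $b=1+\lceil\log_2(2k)\rceil$ and
$$N=\Big\lfloor c_0\min\big\{\chi^{2/3},\ (\kappa^2n/\ln2m)^{1/3},\ (\kappa^2m)^{1/4}\big\}\Big\rfloor .$$
Then $k\le1522N^3/\kappa^2$ and $pd=2p\le32Nk$. All conditions of the lemma hold if $c_0$ is a small absolute constant. Since $b\le\log_2m$, the bound follows.

(ii) Take $N=\lfloor(\chi/26)^{2/3}\rfloor$, $b=2$ and $d=2k$. Then $k=O((\chi/\kappa)^2)$. Both $pd$ and $k\ln(2p)$ are $O((\chi/\kappa)^7)$, so Lemma 9 applies.

(iii) Combine (ii) with Lemma 10 for $N=\lfloor(\kappa/32)^{2/3}\rfloor$. □

**Remark 2** Theorem 1 and Theorem 3(iii) give the first result announced in Sect. 1. Theorem 2 and Theorem 3(i) give (1). If $\kappa$ is fixed, the condition in (ii) holds, and $m$ is polynomial in $\chi$, then the complexity is $\Theta(\chi^{2/3})$ with no logarithmic factor.

## 5 Application to jointly constrained equilibrium models

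Let $f:K\times K\to\mathbb R$ satisfy $f(x,x)=0$. Suppose that $f(x,\cdot)$ is convex and lower semicontinuous, and that $f(\cdot,y)$ is upper semicontinuous. The problem studied in [21] is (SFP) with
$$C=\{x\in K:f(x,y)\ge0\ \text{ for all }y\in K\}.$$

Assume that $f$ is pseudomonotone with respect to $C$, that is, $f(y,x)\le0$ for $x\in C$ and $y\in K$. Minty's classical argument then gives
$$C=\{x\in K:f(y,x)\le0\ \text{ for all }y\in K\}.$$
Indeed, let $x$ belong to the right side and put $y_t=x+t(y-x)$. Then $0=f(y_t,y_t)\le tf(y_t,y)$, and we let $t\downarrow0$.

So $C$ is closed and convex, and Theorems 1 and 2 apply without paramonotonicity. Corollary 1 gives an approximate global minimizer of the residual over the equilibria, which is problem (OP) of [21] after taking a square root. The lower bounds already hold for $f=0$.

The projections in Procedure B are now projections onto solution sets of *linear* split problems of the kind considered in [22]. For monotone $f$, projected subgradient steps can be used instead.

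**Proposition 1** *Assume (A1)–(A3) with $C$ as above. Suppose that $f(x,y)+f(y,x)\le0$ on $K\times K$, and that for each $x\in K$ a subgradient of $f(x,\cdot)$ at $x$ of norm at most $\Gamma$ is available. Let $\eta>0$. Within the evaluation bound of Theorem 1, using finitely many such subgradients and no other access to $C$, one can compute $x,\hat x\in K$ with*
$$\operatorname{res}(x)\le\epsilon,\qquad\|x-\hat x\|\le\eta,\qquad\sup_{y\in K}f(y,\hat x)\le\eta R+\eta^2/4 .$$

*Proof* Choose an integer $k$ with $R(\Gamma+R)/\sqrt k\le\eta^2/4$, and put $\beta=R/((\Gamma+R)\sqrt k)$. Given $z\in K$, start from $y_1=z$ and compute
$$y_{j+1}=P_K\big(y_j-\beta(g_j+y_j-z)\big),$$
where $g_j$ is the available subgradient at $y_j$. Let $\hat z$ be the mean of $y_1,\dots,y_k$. Expanding $\|y_{j+1}-y\|^2$ and summing gives
$$\frac1k\sum_{j=1}^k\langle g_j+y_j-z,\ y_j-y\rangle\le\eta^2/4\qquad(y\in K).$$
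Since $\langle g_j,y_j-y\rangle\ge-f(y_j,y)\ge f(y,y_j)$, Jensen's inequality yields
$$f(y,\hat z)+\langle\hat z-z,\hat z-y\rangle\le\eta^2/4\qquad(y\in K). \tag{9}$$

Run Algorithm 1 with $D=K$ in place of $C$. Before each iteration of Procedure B, compute $\hat z$. As long as $\|\hat z-z\|>\eta$, replace $z$ by $P_D(\hat z)$ and recompute $\hat z$.

By (9) with $y=x^*$ and by (2), each replacement reduces $\|z-x^*\|^2$ by at least $\eta^2/2$. There are therefore at most $2R^2/\eta^2$ replacements in total. They keep $z$ in $D$, so the proofs of Lemma 5 and of the residual bound in Theorem 1 are unchanged.

The output $x=\bar z$ is a convex combination of points $z$ with $\|\hat z-z\|\le\eta$. Let $\hat x$ be the same combination of the points $\hat z$. The remaining assertions follow from (9) and the convexity of $f(y,\cdot)$. □

**Example 1** The electricity model of [21] bounds market shares $F_l(x)=\sum_{j\in I_l}x_j/\sum_{j=1}^nx_j$, where $I_l$ is a nonempty proper set of plants. Take $K=[1,6]^n$, so that production stays away from the singularity at zero, and let $\rho=\sqrt n/2$.

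On $K_\rho$ we have $\sum_jx_j\ge n/2$ and $-1\le F_l\le2$. Hence $0<\|\nabla F_l\|\le4/\sqrt n$. With $R=5\sqrt n$ this gives $\kappa=10$ and $\chi=20/\epsilon$, whatever the number of plants. Explicit ratios can of course be linearized by clearing denominators. The example shows that a bounded $\kappa$ is a natural regime for constraints of this kind.

## 6 Conclusion

For box constraints and quasilinear maps with nonvanishing gradients, we have determined the evaluation complexity of the split feasibility problem, up to logarithmic factors, in two regimes. For large $n$ and $m$ it is $(\chi+\kappa)^{2/3}$. For bounded $\kappa$ it is given by (1) for all $n$ and $m$. The upper bounds cover jointly constrained pseudomonotone equilibrium problems and, at the price of one more logarithm, inconsistent constraints.

We have not determined the joint dependence on $n$, $m$ and $\kappa$ when $\kappa$ is large, nor the best logarithmic factors. We have also made no attempt to minimize the arithmetic cost of the subproblems or the number of subgradients of $f$.
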